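# Lifetime Validity under Drift Is Set by the Round Trip

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployment procedure is *lifetime valid* if, with probability $1-\alpha$, it never certifies an unsafe policy. We determine how long such a procedure can keep certifying when a policy's expected production cost may rise by $\epsilon$ and fall by $\delta$ per episode. If $\delta=0$, an unbounded sequence of candidates can be certified forever at a small constant $\epsilon$. If both rates are positive, the best worst-case lifetime is $\exp((\Lambda+o(1))(1/\epsilon+1/\delta))$ as the rates tend to zero. We find $\Lambda$ exactly, both for drift fixed in advance and for drift that reacts to the data. The optimal method, Hindsight, charges a test to the error budget only when a later audit raises an alarm. Fixed spending schedules gain nothing from $1/\delta$. Even for equal rates, the optimal lifetime at small slack is theirs raised to the power $2$ under reactive drift, and $3+2\sqrt2$ under drift fixed in advance.

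## 1 Introduction

A reinforcement learning policy trained in a simulator has to be checked against production data, and a system that is updated for years repeats the check many times. Tangri and Calliess (2026) ask that one failure probability cover all of these checks. Their method, Dejavu, achieves this for any simulator, provided that production trajectories are independent and the dynamics are fixed. They leave open systems that change over time or never reset.

Drift makes old data stale. If expected cost can rise by $\epsilon$ per episode, only the last $O(1/\epsilon)$ episodes can vouch for the present. A test that usually passes then cannot have an arbitrarily small error probability, so a schedule that divides a fixed budget among tests runs out. We ask: *for how long can any procedure keep certifying safe policies in a drifting environment, while with high probability never certifying an unsafe one?*

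The answer depends on how fast the environment can *recover*. To fool a good test, the environment must approach the cost limit many times. Each return to normal leaves evidence, and a slow return leaves more. This evidence comes too late for the test, but it can show that the test need not be charged to the budget. Our method, Hindsight, uses it to give the following results.

- **An audited test** (Section 4): the probability of a false certificate is bounded by a small multiple of the probability of an observable alarm.
- **Lifetime validity** (Section 5): audited tests remain valid over any number of updates. Without recovery they can remain useful forever. With any positive recovery rate, no procedure can do so in a noisy environment.
- **The exact lifetime** (Section 6): the optimal lifetime is exponential in the *round-trip time* $1/\epsilon+1/\delta$. We give the exponent, with a converse that covers all procedures. Extensions remove the bound on importance weights and, separately, the need for resets.

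## 2 Related Work

**High-confidence policy improvement.** Thomas et al. (2015) deploy a candidate only after an off-policy safety test, and Dejavu extends the guarantee to infinitely many tests. Wang (2026) finds the instance-optimal data cost of one certificate from i.i.d. episodes. Guo et al. (2026) give asymptotic per-round guarantees under adaptive data collection. These works assume a fixed environment.

**Safety under nonstationarity.** Chandak et al. (2020) forecast a policy's performance from a fitted trend and obtain approximate intervals. Sequential methods under drift typically concern an average of past risks (Podkopaev and Ramdas, 2022; Waudby-Smith et al., 2024; Balachandran, 2026) or the risk on a recent window (Lamaakal et al., 2026). Our certificates concern the episode about to be run, and hold for all episodes simultaneously.

**Online error control.** Our budget rule is the Adaptive-Spending rule of Tian and Ramdas (2021), which charges only tests with large p-values, in the spirit of Storey (2002). Pending outcomes are treated pessimistically, as in Zrnic et al. (2021). The new elements are the audits that take the place of large p-values under drift, and the proof that they are optimal.

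**Hidden signals.** The error exponent of an audit is a strong converse exponent (Han and Kobayashi, 1989). One of our converses uses sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). The other makes the environment abort conspicuous excursions and cancel their effect on the predictive law. That cancellation resembles inconspicuous insider trading (Kyle, 1985).

## 3 Preliminaries

**Drifting constrained Markov decision processes (CMDPs).** In episode $t=1,2,\dots$, a *baseline policy* $\pi_t$ runs in a production CMDP $\mathcal M_t$ and generates a trajectory $\tau_t$. State and action spaces are arbitrary. The cost return is normalized to $C(\tau)\in[0,1]$, and
$$J_t(\pi)=\mathbb E_{\tau\sim(\pi,\mathcal M_t)}[C(\tau)].$$
A policy is *safe* at time $t$ if $J_t(\pi)\le\ell$. We write $J_t$ when the policy is the candidate under discussion.

Let $\mathcal F_t$ contain everything, observed or hidden, through episode $t$. Both $\pi_t$ and $\mathcal M_t$ are $\mathcal F_{t-1}$-measurable. We call this general model *reactive* drift. Drift is *oblivious* if the whole sequence $(\mathcal M_t)$ is drawn before the first episode.

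**Certifiers.** Before episode $t$, a *certifier* uses past observations and its own randomness to output $D_t\in\{0,1\}$. The value $1$ certifies the candidate currently on offer. The certifier is *valid* for a class of drifts if, throughout that class,
$$\mathbb P(\exists t:\ D_t=1,\ J_t>\ell)\le\alpha .$$
An operator who runs only certified candidates and a safe fallback inherits this guarantee.

Fix $0<p<\ell\le 1/2$, and call $s=\ell-p$ the *slack*. An instance is *healthy* if its candidates have $J_t\le p$ at all times. The *availability* up to time $T$ is $T^{-1}\sum_{t\le T}\mathbb P(D_t=1)$. We require validity on every instance and seek high availability on healthy ones. A simulator may supply the candidates and suggest $p$. Its accuracy plays no part in validity.

**Rejection sampling.** Suppose the candidate's trajectory importance weight satisfies $\rho(\tau_t)\le W$. Keep the trajectory with probability $\rho(\tau_t)/W$, as in rejection-sampling evaluation (see Dudík et al., 2012). If it is kept, draw a *symbol* $Z_t\sim\mathrm{Bernoulli}(C(\tau_t))$. Otherwise set $Z_t=\bot$. Given $\mathcal F_{t-1}$, the symbol has law $P_{\theta_t}$ with $\theta_t=J_t$, where
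$$P_u(1)=\frac uW,\qquad P_u(0)=\frac{1-u}W,\qquad P_u(\bot)=1-\frac1W .$$
Our validity proofs use only $\theta_t\ge J_t$. Our availability proofs use only $\theta_t\le p$.

In the one-step *two-action instance*, action 0 is free and action 1 has a $\mathrm{Bernoulli}(J_t)$ cost. The candidate always takes action 1, and the baseline takes it with probability $1/W$. Here the symbols are the complete data.

**Profiles and scores.** A *profile* is a deterministic sequence $u=(u_i)_{i\in I}$ in $[p,1)$, indexed by an interval of episodes. Its *score* is
$$S(u)=\sum_{i\in I}\ln\frac{P_{u_i}(Z_i)}{P_p(Z_i)} .$$

**Lemma 3.1 (Coupling).** *Given a profile $w$ on $I$, one can construct independent symbols $Z_i'\sim P_{w_i}$, independent of the past before $I$, with the following property. Every score $S$ within $I$ and its counterpart $S'$ satisfy $S\ge S'$ on $\{\theta_i\ge w_i\ \forall i\in I\}$, and $S\le S'$ on $\{\theta_i\le w_i\ \forall i\in I\}$.* (Proof in Appendix A.1.)

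## 4 Hindsight's Test

After a warm-up of $d$ episodes, time is divided into consecutive intervals $I_1,I_2,\dots$ called *terms*. Candidate $\tilde\pi_k$ is on offer during $I_k$, and candidates may repeat. Test $k$ *opens* at episode $o_k=\min I_k-d$, with a level $\alpha_k$ chosen before that episode.

**Assumption 4.1 (Drift rates).** For known $\epsilon>0$ and $\delta\ge0$, each candidate satisfies $-\delta\le J_{t+1}-J_t\le\epsilon$.

**Assumption 4.2 (Overlap).** In every episode used to test or audit a candidate, its trajectory law has density at most $W$ with respect to the baseline's.

**Assumption 4.3 (Frozen candidates).** Candidate $\tilde\pi_k$ is fixed before episode $o_k$. It may depend on all earlier production data.

Each test comes with an *audit*, specified by a profile $u$ and a *sensitivity* $v\in(0,1)$. The audit raises an *alarm*, $A_k=1$, when $S(u)$ exceeds a threshold. Ties are randomized so that the alarm has probability exactly $v$ under $\bigotimes_iP_{u_i}$. Write $q_v(u)$ for its probability under $\bigotimes_iP_p$. By the Neyman–Pearson lemma, no rule with sensitivity at least $v$ has a smaller false alarm probability.

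We use three designs. The last two have a parameter $x\in(p,\ell)$.

**Design O (oblivious drift).** A term is one episode $t$, and $d=\lfloor s/\epsilon\rfloor$. The test profile is $u_{t-j}=\ell-j\epsilon$ for $1\le j\le d$. The candidate is certified if
$$\boxed{S(u)\le\ln\alpha_k .}\tag{1}$$
The audit profile is the test profile followed by $u_{t+j}=\ell-j\delta$ for $0\le j\le\lfloor s/\delta\rfloor$.

**Design R (reactive drift).** Terms and tests are as in Design O, but with $d=\lfloor(\ell-x)/\epsilon\rfloor$. The audit profile is $u_{o_k+j}=x-j\delta$ for $0\le j\le\lfloor(x-p)/\delta\rfloor$. It describes the fastest retreat of an environment that has reached $x$ and then gives up.

**Design S (slow recovery).** Terms may be long, subject to $d\epsilon+(d+|I_k|)\delta\le\ell-x$. The candidate is certified at $t\in I_k$ if (1) holds for the constant profile $x$ on $[j,t-1]$, for every $j\in[o_k,t-d]$. With $e_k=\max I_k$, the audit profile is $u_{e_k+j}=x-j\delta$ for $1\le j\le d'_k$, where $d'_k\delta\le x-p$.

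**Theorem 4.4 (Validity of each test).** *Let $F_k$ be the event of a false certificate in term $k$. Under Assumptions 4.1–4.3,*
$$\mathbb P(F_k\mid\mathcal F_{o_k-1})\le\frac{\alpha_k}{v}\,\mathbb P(A_k=1\mid\mathcal F_{o_k-1}).\tag{2}$$
*This holds for Design O under oblivious drift, and for Designs R and S under reactive drift.* (Proof in Appendix A.2.)

**Remark 4.5 (An audit may usually miss).** The sensitivity $v$ can be exponentially small. Inequality (2) asks only that a dangerous excursion be much likelier to cause an alarm than a false certificate.

## 5 A Sequence of Tests

Choose a lag $m$ such that every audit $k$ ends before episode $o_{k+m}$. Hindsight sets
$$N_k=\sum_{j\le k-m}A_j,\qquad \alpha_k=\frac{v\,\alpha}{m\,(N_k+1)(N_k+2)} .\tag{3}$$
The level falls only after an alarm. Refusals and the passage of time cost nothing.

> **Algorithm 1: Hindsight.** For each $k=1,2,\dots$, with different terms running concurrently:
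> 1. Before episode $o_k$, freeze $\tilde\pi_k$ and set $\alpha_k$ by (3).
> 2. Convert baseline trajectories into symbols for $\tilde\pi_k$.
> 3. Before each episode of $I_k$, certify $\tilde\pi_k$ if the design's test passes.
> 4. Complete the audit, whatever the test decided, and record $A_k$.

**Theorem 5.1 (Lifetime validity of Hindsight).** *Under the conditions of Theorem 4.4, Algorithm 1 satisfies $\mathbb P(\bigcup_{k\ge1}F_k)\le\alpha$.* (Proof in Appendix A.3.)

Whether certificates keep coming depends on recovery. The case $\delta=0$ models wear: a component may start to fail at any time, but does not mend itself.

**Theorem 5.2 (Infinite lifetime without recovery).** *Let $\delta=0$, $\beta\in(0,1)$, $b=s^2/(8W)$ and $d=\lfloor s/(2\epsilon)\rfloor$. Suppose*
$$bd\ge\ln\frac{7}{\beta\sqrt\alpha},\qquad |I_k|\ge\max\Big(d,\ \frac1b\ln\frac{2k^2}{\beta}\Big).$$
*Run Design S with $x=(p+\ell)/2$, $v=1/2$, $d'_k=|I_{k+1}|$ and $m=3$. Then Hindsight is valid under reactive drift. On every healthy instance, $\mathbb P(D_t=1)\ge1-\beta$ for all $t>d$.* (Proof in Appendix A.4.)

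Thus infinitely many updates are possible at a constant degradation rate of order $s^3/(W\ln(7/(\alpha\beta)))$. Any positive recovery rate changes this.

**Theorem 5.3 (Finite lifetime with recovery).** *Let $\epsilon,\delta>0$. Let $\mathcal M$ and $\mathcal M'$ differ only in the initial distribution, or only in the kernel of one time step, with likelihood ratio bounded above and away from zero. Suppose every candidate is unsafe in $\mathcal M'$. Fix any rule for choosing baselines from past data, and any certifier that is valid under oblivious drift with that rule. In the stationary environment $\mathcal M$, with probability at least $1-\alpha$, it issues only finitely many certificates.* (Proof in Appendix A.5.)

## 6 Lifetime and Drift Rates

We now find the length of this finite lifetime. Let $\epsilon,\delta\to0$ through positive values, with $p,\ell,W,\alpha$ fixed. Write
$$n=\frac1\epsilon+\frac1\delta,\qquad\text{and suppose}\qquad \frac{1}{n\epsilon}\to\lambda\in[0,1].$$
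So $\lambda$ is the share of a round trip spent degrading. Define
$$\kappa(u)=D_{\mathrm{KL}}(P_p\|P_u),\qquad \psi_a(u)=\ln\sum_zP_u(z)^aP_p(z)^{1-a},$$
$$R(x)=\int_x^\ell\kappa(u)\,du,\qquad K=R(p),\qquad \Psi_x(a)=\int_p^x\psi_a(u)\,du,$$
where the sum runs over the support of $P_p$. The *lifetime exponents* are
$$\boxed{\Lambda_{\rm obl}=\inf_{a>1}\frac{\Psi_\ell(a)+a\lambda K}{a-1},\qquad
\Lambda_{\rm re}=\sup_{p<x<\ell}\ \inf_{a>1}\frac{(1-\lambda)\Psi_x(a)+a\lambda R(x)}{a-1}.}\tag{4}$$

For comparison, a *spending certifier* fixes in advance terms of length at most $e^{o(n)}$ and levels with $\sum_k\alpha_k\le\alpha$. It may use any tests that guarantee $\mathbb P(F_k)\le\alpha_k$.

**Theorem 6.1 (The exact lifetime).** *Let $\Lambda=\Lambda_{\rm obl}$ for oblivious drift and $\Lambda=\Lambda_{\rm re}$ for reactive drift. Suppose $(\ln T)/n\to c\in(0,\infty)$.*

*(a) If $c<\Lambda$, a design of Hindsight is valid and has availability $1-o(1)$ up to time $T$, uniformly over healthy instances. When $\lambda>0$, the candidate may change every episode, and health may fail on the test and audit windows of $e^{o(n)}$ terms.*

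*(b) If $c>\Lambda$, every valid certifier has availability at most $\alpha+o(1)$ on the stationary two-action instance $J_t\equiv p$.*

*(c) For spending certifiers, the corresponding threshold is $\lambda K$ under either kind of drift.*

(Proof in Appendices A.6–A.8.)

Availability $\alpha$ is obtained by ignoring the data and flipping one coin at the start. Beyond time $e^{\Lambda n}$, no certifier does appreciably better. Read as a data cost, the theorem says that a lifetime of $T$ episodes requires sampling often enough that $n\ge(1-o(1))(\ln T)/\Lambda$.

**Proposition 6.2 (Small slack).** *As $p\uparrow\ell$ with $\ell,W,\lambda$ fixed,*
$$K\sim\frac{s^3}{6W\ell(1-\ell)},\qquad\Lambda_{\rm re}\sim K,\qquad\Lambda_{\rm obl}\sim(1+\sqrt\lambda)^2K .$$
(Proof in Appendix A.9.)

The leading terms of the log lifetime at small slack are therefore as follows.

| Certifier | Log lifetime | When $\delta=\epsilon$ |
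|---|---|---|
| Best spending certifier | $K/\epsilon$ | $K/\epsilon$ |
| Optimal, reactive drift | $K(1/\epsilon+1/\delta)$ | $2K/\epsilon$ |
| Optimal, oblivious drift | $K\big(\sqrt{1/\epsilon+1/\delta}+\sqrt{1/\epsilon}\big)^2$ | $(3+2\sqrt2)K/\epsilon$ |

Spending is optimal against reactive drift when $\lambda=1$. It falls short by an arbitrarily large power as $\lambda\to0$.

Overlap can be dropped if the operator may mix the candidate with a fallback of known slack, a familiar device in conservative exploration (Wu et al., 2016). A mixture picks one of the two policies at the start of an episode, and is safe if its expected cost is at most $\ell$. Write $\Lambda(W)$ to show the dependence of (4) on $W$.

**Proposition 6.3 (Deployment without overlap).** *Let $\lambda>0$. Consider one candidate and a fallback whose cost never exceeds a known $\ell_0<\ell$. Put $f_0=\ell-\ell_0$, and fix $0<g\le1-\ell$. If*
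$$c<\min\big(\Lambda(1+g/f_0),\ \lambda g^3f_0^2/32\big),$$
*then for large $n$ there is a procedure whose deployed mixtures are all safe with probability at least $1-\alpha$. On healthy instances, it runs the unmixed candidate in an expected fraction $1-o(1)$ of the first $T$ episodes. No procedure achieves both guarantees if $c>\Lambda(1)$.* (Proof in Appendix A.10.)

As $s\to0$ and then $g\to0$, the ratio of these two thresholds tends to one. The last two rows of the table, with $W=1$, thus also solve the problem in which the procedure chooses its own data.

**Proposition 6.4 (Operation without resets).** *Cut a single production trajectory into episodes of $H$ steps, with dynamics constant within each episode. Let $C$ be the average of per-step costs in $[0,1]$. Suppose the candidate's long-run average cost $G_t$ under the dynamics of episode $t$ satisfies*
$$G_t+h_t(y)=\mathbb E[\text{cost}+h_t(y')\mid y]$$
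*at every state $y$, where $y'$ is the next state, $\sup h_t-\inf h_t\le\Delta H$ and $2\Delta<s$. Define drift, safety and health using $G_t$. Under Assumptions 4.2 and 4.3, Theorems 5.1, 5.2 and 6.1(a) hold with the designs and constants computed from $(p+\Delta,\ell-\Delta)$.* (Proof in Appendix A.11.)

## 7 Conclusion

Under drift, lifetime validity is limited by how often the environment can approach the cost limit and return unnoticed. Auditing those returns gives an infinite lifetime when degradation is slow and irreversible. When it is reversible, auditing attains the exact optimal exponent.

## 8 Limitations and Future Work

Validity and Theorem 5.2 hold at finite sample sizes, but the exponents are asymptotic, and we report no experiments. The exponents are also worst-case over healthy instances, so environments with low-variance costs may allow longer lifetimes. Bounds on both drift rates must be known. The restriction $\ell\le1/2$ is needed only for the oblivious converse, which we have not proved for larger limits.

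## A Proofs

We use Ville's inequality: a nonnegative supermartingale with initial mean $\mu$ ever reaches $y$ with probability at most $\mu/y$.

The function $a\mapsto\psi_a(u)$ is convex and vanishes at $0$ and $1$. Hence $\Psi_x(a)/(a-1)$ is nonnegative and nondecreasing on $a>1$, with infimum $\Psi_x'(1)$. In the asymptotic arguments, all profiles lie in a fixed compact subinterval of $(0,1)$. Score increments are then uniformly bounded, and a score on $O(n)$ independent symbols has variance $O(n)$.

### A.1 Proof of Lemma 3.1

Keep every $\bot$. If $\theta_i\ge w_i$, change a $1$ to $0$ with probability $1-w_i/\theta_i$. If $\theta_i<w_i$, change a $0$ to $1$ with probability $(w_i-\theta_i)/(1-\theta_i)$. Use fresh coins for these changes.

The resulting symbol has the deterministic conditional law $P_{w_i}$ given the entire past, which gives the independence claims. Since profiles are at least $p$, changing a $0$ to $1$ never decreases a score. ∎

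### A.2 Proof of Theorem 4.4

Condition on $\mathcal F_{o_k-1}$, which fixes the candidate and $\alpha_k$.

**Designs O and R.** Let $E=\{J_t>\ell\}$ in Design O and $E=\{J_{o_k}>x\}$ in Design R. The conditioning determines $E$; in Design O this uses obliviousness. The degradation bound gives $\{J_t>\ell\}\subseteq E$.

On $\{J_t>\ell\}$, the same bound shows that $\theta$ dominates the test profile. Couple to that profile. Then $F_k\subseteq E\cap\{S'\le\ln\alpha_k\}$ and $\mathbb Ee^{-S'}=1$. Markov's inequality gives $\mathbb P(F_k)\le\alpha_k\mathbf 1_E$.

On $E$, the drift bounds force $\theta$ to dominate the audit profile. Coupling to it gives $\mathbb P(A_k=1)\ge v\mathbf 1_E$. The two inequalities prove (2).

**Design S.** Let $\sigma$ be the first $j\in[o_k,e_k-d]$ with $J_j>\ell-d\epsilon$, or $\infty$ if there is none. Then $\{\sigma=j\}\in\mathcal F_{j-1}$. If $\sigma<\infty$, the recovery bound gives
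$$J_i\ge\ell-d\epsilon-(d+|I_k|)\delta\ge x\qquad(\sigma\le i\le e_k).$$
So the products $\prod_{i=\sigma}^{t-1}P_p(Z_i)/P_x(Z_i)$ form a nonnegative supermartingale until the term ends.

A false certificate at $t$ requires $\sigma\le t-d$, and hence that this product reach $1/\alpha_k$. Ville's inequality gives $\mathbb P(F_k)\le\alpha_k\mathbb P(\sigma<\infty)$.

The event $\{\sigma<\infty\}$ is determined before the audit starts, and on it $\theta$ dominates the audit profile. Thus $\mathbb P(A_k=1)\ge v\,\mathbb P(\sigma<\infty)$. ∎

### A.3 Proof of Theorem 5.1

By the choice of $m$, the level $\alpha_k$ is $\mathcal F_{o_k-1}$-measurable. For each integer $N\ge0$, at most $m$ indices have both $A_k=1$ and $N_k=N$. Indeed, if $k$ is the first such index, then $N_j>N$ for all $j\ge k+m$. Therefore
$$\begin{aligned}
\mathbb P\Big(\bigcup_kF_k\Big)&\le\mathbb E\sum_k\frac{\alpha_kA_k}{v}&&\text{[union bound and (2)]}\\
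&\le\sum_{N\ge0}\frac{\alpha}{(N+1)(N+2)}=\alpha&&\text{[by (3)]}.\qquad∎
\end{aligned}$$

### A.4 Proof of Theorem 5.2

For $x>p$, put $b_x=(x-p)^2/(2W)$. Two Bernoulli laws with means $p$ and $x$ have Hellinger affinity at most $\sqrt{1-(x-p)^2}$. Hence
$$\sum_z\sqrt{P_p(z)P_x(z)}\le 1-b_x\le e^{-b_x}.\tag{5}$$

On a healthy instance, couple to i.i.d. $P_p$ symbols. Let $S'_l$ be their score for the constant profile $x$ on $[t-l,t-1]$. By (5), $e^{S'_l/2}$ is a supermartingale in $l$, with mean at most $e^{-b_xd}$ at $l=d$. For any fixed level $\alpha'$, Ville's inequality gives
$$\mathbb P(\text{Design S refuses at } t\text{ at level }\alpha')\le e^{-b_xd}/\sqrt{\alpha'}.\tag{6}$$

Now take the stated parameters, so $b_x=b$. The constraints of Design S hold. The lag $m=3$ is admissible because every term has length at least $d$. Theorem 5.1 gives validity.

On $d'_k$ symbols, (5) bounds both error probabilities of the rule $\{S\ge0\}$ by $e^{-bd'_k}\le1/2$. The audit's false alarm probability is therefore at most $e^{-bd'_k}$. By coupling, the probability of any alarm is at most $\sum_{k\ge2}\beta/(2k^2)\le\beta/2$.

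Without alarms, every level is $\alpha/12$. At that level, the bound (6) is at most $\sqrt{12}\,\beta/7<\beta/2$. ∎

### A.5 Proof of Theorem 5.3

We construct a random oblivious drift whose data have exactly the stationary law.

Let the likelihood ratio $L(\tau)$ of $\mathcal M'$ to $\mathcal M$ lie in $[1/\Gamma,\Gamma]$, with $\Gamma\ge2$. Choose an integer $h\ge\max(6\Gamma,8/\epsilon,8/\delta)$. For $z\in[-3/h,1]$, define $\mathcal M^z$ by combining the two differing kernels with weights $1-z$ and $z$. Its likelihood ratio to $\mathcal M$ is $1+z(L-1)\in[1/\Gamma,\Gamma]$, so it is a CMDP. Every policy's cost is 1-Lipschitz in $z$.

**One block.** For $1\le i\le4h$, put $g_i=\min(1,\,i/h,\,4-i/h)$. Call the positions where $g_i=1$ the *plateau*. With probability $\eta=(h+1)^{-4h}$, set $X=g$. For each $\xi\in\{\pm1\}^{4h}$, set $X=\xi/h$ with probability
$$2^{-4h}\Big(1-\eta\prod_i(1+hg_i\xi_i)\Big).$$
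These numbers are nonnegative and sum to $1-\eta$. For every nonempty set $U$ of positions,
$$\mathbb E\prod_{i\in U}X_i=\eta\prod_{i\in U}g_i-\eta\prod_{i\in U}g_i=0.\tag{7}$$

**The drift.** Concatenate independent blocks into a process $X^1$. Let $X^2$ be an independent copy preceded by $2h$ zeros. Their plateau positions together cover all $t\ge h$. Run $\mathcal M^{z_t}$ with
$$z_t=1-(1-X^1_t)(1-X^2_t).$$
Then $z_t\in[-3/h,1]$ and $|z_{t+1}-z_t|\le8/h$, so Assumption 4.1 holds. Also, $z_t=1$ whenever either process equals $1$.

The likelihood ratio of the first $T$ episodes is $\prod_{t\le T}(1+z_t(L(\tau_t)-1))$, whatever the rule for choosing baselines. It is affine in each variable $X^j_t$ separately. By (7), its average over the drift is $1$. The observations and certificates thus have exactly their law under $\mathcal M$.

**False certificates.** Condition on the first $T$ episodes, the randomness of the procedure and $X^2$. The likelihood factorizes, so the blocks of $X^1$ remain independent. Each equals $g$ with conditional probability at least $w=\eta\Gamma^{-8h}$. If certificates fall on the plateau positions of $N$ different blocks, all are correct with conditional probability at most $(1-w)^N$. The same holds with the two processes exchanged.

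Let $T\to\infty$ and then $N\to\infty$. Almost surely, infinitely many certificates include a false one. By validity, infinitely many are issued with probability at most $\alpha$. ∎

### A.6 Proof of Theorem 6.1(a)

We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose $n^{-1}\ln\mathbb Ee^{tS_n}\to\varphi(t)$ for all real $t$, with $\varphi$ finite and differentiable. Let $\varphi^*(y)=\sup_t(ty-\varphi(t))$. Then for every open set $O$,
$$\liminf n^{-1}\ln\mathbb P(S_n/n\in O)\ge-\inf_O\varphi^* .$$

**Lemma A.1 (False alarm exponent).** *Suppose audit profiles of length $O(n)$ satisfy $n^{-1}\sum_i\psi_a(u_i)\to\Psi(a)$ for all real $a$, with $\Psi$ finite and differentiable. Put*
$$\Phi(r)=\inf_{a>1}\frac{\Psi(a)+ar}{a-1}.$$
*If $v=e^{-nr}$ with $r>0$, then $q_v\le e^{-n\Phi(r)+o(n)}$. If $v=1/2$, then $q_v\le e^{-n\Psi'(1)+o(n)}$.*

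*Proof.* Let $Q=\bigotimes_iP_{u_i}$. If $Q(S>ny)\ge v$, thin this event with an independent coin until its $Q$-probability is $v$. Its probability under $\bigotimes_iP_p$ is then at most $ve^{-ny}$. So $q_v\le ve^{-ny}$.

Under $Q$, we have $S/n\to\Psi'(1)$ in probability. This proves the case $v=1/2$.

For the other case, write $\Phi(r)=r+\chi(r)$, where
$$\chi(r)=\inf_{t>0}\frac{\Psi(1+t)+r}{t}\ge\Psi'(1).$$
The function $\chi$ is finite and concave, hence continuous on $(0,\infty)$. Given $y<\chi(r)$, choose $0<r'<r$ with $y<\chi(r')$.

The quantity $t\chi(r')-\Psi(1+t)$ is at most $r'$ for $t>0$, by definition of $\chi$. It is at most $0$ for $t\le0$, by convexity. Apply Gärtner–Ellis with $\varphi(t)=\Psi(1+t)$ and $O=(y,\infty)$. It gives $Q(S>ny)\ge e^{-nr'-o(n)}$, which eventually exceeds $v$. Let $y\uparrow\chi(r)$. ∎

Validity follows from Theorem 5.1 in every case below.

**The case $\lambda>0$.** For oblivious drift, use Design O and set $(\Psi,r_0)=(\Psi_\ell,\lambda K)$. For reactive drift, use Design R and set $(\Psi,r_0)=((1-\lambda)\Psi_x,\lambda R(x))$, choosing $x$ so that $\Phi(r_0)>c$. Riemann sums show that the audit profiles have these limits $\Psi$. They also show that the test score has mean $-nr_0+o(n)$ under i.i.d. $P_p$ symbols.

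By continuity, choose $0<r<r_0$ with $\Phi(r)>c$. Take $v=e^{-nr}$ and an admissible lag $m=O(n)$.

Call a term healthy if $\theta_i\le p$ throughout its test and audit. By coupling and Lemma A.1, the probability that some healthy term among the first $T$ raises an alarm is at most $Tq_v\to0$. Outside this event, $N_k\le e^{o(n)}$ for all $k\le T$, so $\ln\alpha_k\ge-nr-o(n)$.

By coupling and Chebyshev's inequality, the probability that a given term is healthy and has test score above $-n(r+r_0)/2$ is $O(1/n)$. Unhealthy terms and the warm-up take $o(T)$ episodes. Availability therefore tends to one.

**The case $\lambda=0$.** Both exponents equal $\Psi_\ell'(1)$. Choose $x$ with $\Psi_x'(1)>c$, and put $g=(\ell-x)/3$. Use Design S with
$$d=\lfloor g/\epsilon\rfloor,\qquad|I_k|=\lfloor g/\delta\rfloor,\qquad d'_k=\lfloor(x-p)/\delta\rfloor,\qquad v=1/2 .$$
Eventually $\delta\le\epsilon$, so the design constraints hold and a constant lag $m$ is admissible. Lemma A.1 with $\Psi=\Psi_x$ shows that, with probability $1-o(1)$, none of the first $T$ audits raises an alarm. The level then stays at $\alpha/(4m)$. Since $d\to\infty$, the bound (6) tends to zero. ∎

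### A.7 Proof of Theorem 6.1(b)

Work in the two-action instance, and let $\mathbb P$ be the stationary law. Define
$$d_\star=\lfloor s/\epsilon\rfloor+1,\qquad M=d_\star+\lceil(s+\epsilon)/\delta\rceil,\qquad B=\lceil T/M\rceil .$$
We build drifts from independent blocks of $M=O(n)$ episodes. Position $d_\star$ is a block's *apex*. The *ascent* is $u_i=p+i\epsilon$ for $i\le d_\star$, so $u_{d_\star}>\ell$. With $x_i=\min(u_i,\ell)$,
$$\Sigma_i:=\sum_{j\le i}\kappa(u_j)=n\lambda\,(K-R(x_i))+o(n),\tag{8}$$
uniformly in $i$.

For a constant $\zeta\in(0,c)$, let $G$ be the event that
$$\Big|\sum_{j\le i}\ln\frac{P_{u_j}(Z_j)}{P_p(Z_j)}+\Sigma_i\Big|\le n\zeta\qquad\text{for all }i<d_\star .$$
Kolmogorov's maximal inequality gives $\mathbb P(G)\to1$.

**Lemma A.2 (Hidden excursions).** *Suppose a random drift on one block belongs to the drift class, starts from $p$, ends at $p$, and has these properties:*

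1. *The law of the symbols in $B$ independent blocks is within total variation $o(1)$ of $\mathbb P$.*
2. *On $G$, given the block's symbols before the apex, the apex is unsafe with probability at least $w=e^{n(\zeta/2-c)}$.*

*Then every valid certifier has availability at most $\alpha+o(1)$ under $\mathbb P$.*

*Proof.* Fix one residue class modulo $M$. Place consecutive blocks with apexes at its members in $[d_\star,T]$, and set $J_t=p$ elsewhere. There are at most $B$ blocks. Call the resulting law $\mathbb Q$.

Let $V_j$ indicate that $G$ holds in block $j$ and its apex is certified. Let $U_j$ indicate that this apex is unsafe. Condition on the certifier's randomness, all earlier blocks including their hidden variables, and the current symbols before the apex. This fixes $V_j$. If $V_j=1$, then $U_j=1$ with conditional probability at least $w$. Hence
$$\mathbb E_{\mathbb Q}\prod_j\frac{1-V_jU_j}{1-wV_j}\le1 .$$

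Put $N=\sum_jV_j$. If no certificate is false, the product equals $(1-w)^{-N}$. Validity, Markov's inequality and property 1 give
$$\mathbb P(N\ge N_0)\le\alpha+e^{-wN_0}+o(1).$$
Take $N_0=\sqrt{B/w}$. Since $wB\to\infty$, we have $wN_0\to\infty$ and $N_0=o(B)$. Thus $\mathbb E_{\mathbb P}N\le(\alpha+o(1))B$.

Blocks where $G$ fails contribute $o(B)$ further certificates in expectation. These estimates are uniform over the $M$ residue classes, and summing over them proves the claim. ∎

**Oblivious drift.** We first show that the infimum defining $\Lambda_{\rm obl}$ may be restricted to $a\le2$. For $p<u\le1/2$, let $P^{(2)}\propto P_u^2/P_p$. Then
$$\partial_a\psi_a(u)\big|_{a=2}-\psi_2(u)=D_{\mathrm{KL}}(P^{(2)}\|P_u).$$
Put $y=\operatorname{logit}u\le0$ and $\gamma=y-\operatorname{logit}p$. Under $P^{(2)}$, the symbol differs from $\bot$ with probability at least $1/W$. Conditionally on this, it is Bernoulli with log odds $y+\gamma$. With $\omega(z)=e^z/(1+e^z)^2$,
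$$\begin{aligned}
D_{\mathrm{KL}}(P^{(2)}\|P_u)&\ge\frac1W\int_0^\gamma z\,\omega(y+z)\,dz&&\text{[chain rule]}\\
&\ge\frac1W\int_0^\gamma z\,\omega(y-z)\,dz=\kappa(u)&&[\,y\le0\,].
\end{aligned}$$
Integrating over $u$ gives $\Psi_\ell'(2)-\Psi_\ell(2)\ge K$.

The derivative of the objective in (4) has the sign of $(a-1)\Psi_\ell'(a)-\Psi_\ell(a)-\lambda K$. This expression is nondecreasing on $a>1$ and nonnegative at $a=2$, which proves the restriction. Since $c>\Lambda_{\rm obl}$, there are $a\in(1,2]$ and $\zeta>0$ with
$$\Psi_\ell(a)+a(\lambda K+3\zeta)\le(a-1)c .\tag{9}$$

Set $\eta=e^{n(\lambda K+2\zeta-c)}<1$. With probability $\eta$, a block follows the ascent and then descends to $p$ at rate $\delta$. Otherwise it stays at $p$. Let $L_i$ be the likelihood ratio of the excursion to $\mathbb P$ after $i$ symbols. Then $\mathbb E_{\mathbb P}L_M^a=e^{n\Psi_\ell(a)+o(n)}$.

For $z\ge-1$, we have $(\sqrt{1+z}-1)^2\le\min(|z|,z^2)\le|z|^a$. So the squared Hellinger distance of one block from $\mathbb P$ is at most
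$$\eta^a\,\mathbb E_{\mathbb P}|L_M-1|^a\le2\eta^a\,\mathbb E_{\mathbb P}L_M^a\le e^{-n(c+\zeta)+o(n)},$$
by (9). Squared Hellinger distance is subadditive over independent blocks, which proves property 1.

On $G$, equation (8) gives $\eta L_{d_\star-1}\ge e^{n(\zeta-c)-o(n)}$. The conditional probability of the excursion is at least $\frac12\min(1,\eta L_{d_\star-1})$, which eventually exceeds $w$. This proves property 2.

**Reactive drift.** The inner infimum defining $\Lambda_{\rm re}$ is at least $\max(\lambda R(x),(1-\lambda)\Psi_x'(1))$. Its values at $x=p$ and $x=\ell$ are $\lambda K$ and $(1-\lambda)\Psi_\ell'(1)$, so these too are at most $\Lambda_{\rm re}<c$.

By continuity for fixed $a$ and compactness of $[p,\ell]$, there are $\zeta>0$ and a finite set of orders $a>1$ such that every $x\in[p,\ell]$ has an order in the set with
$$(1-\lambda)\Psi_x(a)+a(\lambda R(x)+4\zeta)\le(a-1)c .\tag{10}$$
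Taking $x=p$ shows that $\lambda K+4\zeta<c$. Again put $\eta=e^{n(\lambda K+2\zeta-c)}$. A hidden coin makes the block an *attempt* with probability $\eta$, and a *cover* otherwise.

*The attempt.* Its cost $\vartheta_i$ follows the ascent through a stopping time $\nu$. Afterwards,
$$\vartheta_i=\max\big(p,\ u_\nu-(i-\nu)\delta\big).$$
With $L_i=\prod_{j\le i}P_{\vartheta_j}(Z_j)/P_p(Z_j)$, the time $\nu$ is the first $i$ with $\ln L_i>-\Sigma_i+n\zeta$, capped at $d_\star$. Each $\vartheta_i$ is a function of the earlier symbols, and $\vartheta_M=p$.

*The cover.* Call the block *exposed* once $\eta L_i>1/(2n)$. If it has not been exposed before episode $i$, the cover has cost
$$\vartheta'_i=p-\frac{\eta L_{i-1}}{1-\eta L_{i-1}}(\vartheta_i-p).$$
After exposure it has cost $p$. Thus $\vartheta'_i\in[p-1/n,p]$ and $\vartheta'_M=p$. Since $1/n\le\min(\epsilon,\delta)$, both branches satisfy Assumption 4.1.

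*Cancellation.* Because $P_u$ is affine in $u$, before exposure
$$\eta L_{i-1}P_{\vartheta_i}+(1-\eta L_{i-1})P_{\vartheta'_i}=P_p .$$
By induction, every unexposed symbol sequence has exactly its $\mathbb P$-probability, and the conditional probability of an attempt is $\eta L_i$. The total variation distance of one block from $\mathbb P$ is therefore at most $\mathbb P(\text{exposure})$.

*Exposure is rare.* For $i\le\nu$, bounded increments and (8) give
$$\eta L_i\le\exp\big(n(\lambda R(x_i)+3\zeta-c)+o(n)\big).$$
This is exponentially small, so exposure can happen only after $\nu$.

Condition on the symbols through $\nu$, and choose the order $a$ that (10) supplies for $x=x_\nu$. The descent is now deterministic. Under $\mathbb P$, the process $(L_i/L_\nu)^a$ is a submartingale with final mean $e^{n(1-\lambda)\Psi_x(a)+o(n)}$. Doob's maximal inequality bounds the conditional probability of exposure by
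$$(2n)^a\exp\Big(n\big[(1-\lambda)\Psi_x(a)+a(\lambda R(x)+3\zeta-c)\big]+o(n)\Big)\le e^{-n(c+\zeta)+o(n)} .$$
The error terms are uniform because the set of orders is finite. Summing over $B$ blocks proves property 1.

On $G$, we have $\nu=d_\star$ and no exposure before the apex. An attempt is then unsafe at the apex. Its conditional probability is $\eta L_{d_\star-1}\ge e^{n(\zeta-c)-o(n)}$, which eventually exceeds $w$. This proves property 2.

Lemma A.2 completes both cases. ∎

### A.8 Proof of Theorem 6.1(c)

If $c<\lambda K$, use the test of Design O at level $\alpha/T$ until time $T$, and certify nothing afterwards. Appendix A.2 bounds each false certificate probability by its level, and that step does not need obliviousness. The score estimate in Appendix A.6 gives availability $1-o(1)$.

If $c>\lambda K$, choose $0<\zeta<c-\lambda K$. For $t\ge d_\star$, consider the drift that stays at $p$, follows the ascent to an apex at $t$, and then stays constant. Let $L$ be its likelihood ratio to $\mathbb P$ before episode $t$. If $t\in I_k$, a change of measure gives
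$$\mathbb P(D_t=1)\le\mathbb P\big(L<e^{-n(\lambda K+\zeta)}\big)+e^{n(\lambda K+\zeta)}\alpha_k .$$
The first term tends to zero by (8) and Chebyshev's inequality. Since $\sum_k|I_k|\alpha_k\le e^{o(n)}$, the average of the second over $t\le T$ also tends to zero. ∎

### A.9 Proof of Proposition 6.2

Uniformly for $u\in(p,\ell]$,
$$V(u):=\operatorname{Var}_{P_p}\Big[\ln\frac{P_u}{P_p}\Big]\sim\frac{(u-p)^2}{W\ell(1-\ell)} .$$
The derivative $\partial_a^2\psi_a(u)$ is the same variance under a tilted law. For bounded $a$, the tilting density is uniformly $1+o(1)$, so this derivative is $(1+o(1))V(u)$.

Using $\psi_0=\psi_1=0$ and $\kappa=-\partial_a\psi_a|_{a=0}$, we obtain $\kappa(u)\sim V(u)/2$. Integrating gives the formula for $K$. We also obtain
$$\frac{\Psi_x(a)}{a-1}=(1+o(1))\,a\,(K-R(x)),$$
uniformly in $x$ and in bounded $a>1$. The left side is nondecreasing in $a$, so large orders do not affect the infima below. Hence
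$$\frac{\Lambda_{\rm obl}}K\to\inf_{a>1}\Big(a+\frac{a\lambda}{a-1}\Big)=(1+\sqrt\lambda)^2 .$$

For $\Lambda_{\rm re}$, first let $0<\lambda<1$. The order $a=1/(1-\lambda)$ gives the upper bound $(1+o(1))K$ for every $x$. Choosing $x$ with $R(x)=\lambda K$ gives the matching lower bound, because
$$\inf_{a>1}\Big(a(1-\lambda)^2+\frac{a\lambda^2}{a-1}\Big)=1 .$$
At $\lambda=0$, we have $\Lambda_{\rm re}=\Psi_\ell'(1)\sim K$. At $\lambda=1$, we have $\Lambda_{\rm re}=K$. ∎

### A.10 Proof of Proposition 6.3

Put $W=1+g/f_0$, and let $f_t$ be the probability of running the candidate. The mixture $f_t=f_0$ is always safe. The mixture $f_t=1/W\ge f_0$ is safe whenever $J_t\le\ell+g$.

The variable $Y_i=C(\tau_i)\mathbf 1\{\text{candidate ran}\}/f_i$ lies in $[0,1/f_0]$ and has conditional mean $J_i$. Let $d_0=\lfloor g/(4\epsilon)\rfloor$. A *guard* passes at $t\in(d_0,T]$ if the last $d_0$ values of $Y$ average at most $\ell+g/4$. It fails at all other times.

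By the Azuma–Hoeffding inequality, all these averages are within $g/4$ of the corresponding averages of $J$, except with probability
$$2T\exp(-d_0g^2f_0^2/8)=o(1).$$
Outside that event, a passing guard implies $J_t\le\ell+g$. On healthy instances, the guard then also passes throughout $(d_0,T]$.

Run Hindsight with budget $\alpha/2$. Set $f_t=1$ if it certifies. Otherwise set $f_t=1/W$ if the guard passes, and $f_t=f_0$ if not. When $f_t\ge1/W$, form the symbol by keeping a candidate trajectory with probability $1/(Wf_t)$ and discarding every fallback trajectory. Otherwise draw the symbol from $P_1$.

We always have $\theta_t\ge J_t$, so an unsafe deployment has probability at most $\alpha/2+o(1)$. On healthy instances, with probability $1-o(1)$, only $O(n)$ of the first $T$ terms involve an episode with $\theta_i>p$. The argument of Appendix A.6 then gives availability $1-o(1)$.

For the converse, take the two-action instance with action 0 as the fallback. The environment can draw the cost of action 1 in every episode, whether or not that action is played, and react to those draws. A certifier that sees all the draws has $W=1$. It can simulate any deployment procedure and output $D_t=\mathbf 1\{f_t=1\}$. It is valid against the drifts of Appendix A.7, so that converse applies. ∎

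### A.11 Proof of Proposition 6.4

Given the past, the symbol has law $P_{\theta_t}$, where $\theta_t$ is the candidate's expected average cost over $H$ steps from the current state. Summing the stated equation over those steps gives $|\theta_t-G_t|\le\Delta$.

Set $J_t=G_t-\Delta$. This sequence obeys the drift bounds, satisfies $\theta_t\ge J_t$, and exceeds $\ell-\Delta$ exactly when $G_t>\ell$. If the dynamics are oblivious, the sequence is determined once the candidate is frozen, even though the state carries over between episodes. Finally, $G_t\le p$ implies $\theta_t\le p+\Delta$. These are the only properties used in Appendices A.2–A.4 and A.6. ∎
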